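\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of the Generalized Stopping Criterion\\ for Real-Time Linear-Quadratic MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time model predictive control (MPC) has to stop its solver early. For linear-quadratic MPC with input constraints, Fedorov\'a, Jiang, Oravec, Jones, and Kvasnica gave a fixed number of iterations that preserves asymptotic stability. Their criterion assumes a descent property of exact MPC, a linearly convergent solver initialized at the scale of the state, and a continuity estimate for the value function. We prove it, with the same iteration count, by one convexity argument along a line. The proof needs neither a separate analysis near the origin nor the assumption that the constraints are inactive there, and it shows that one of the two terms in the criterion can be deleted. The continuity estimate was stated without a domain and cannot hold globally. We require it only on a sublevel set containing the unit ellipsoid of the state weight, and obtain exponential stability on every sublevel set inside it on which exact MPC has the descent property.
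\end{abstract}

\section{Introduction}

Model predictive control (MPC) computes each control action by solving an optimal control problem for the measured state~\cite{Rawlings}. For a linear system with a quadratic cost and convex input constraints, this problem is strongly convex, and first-order methods approach its solution at a linear rate. A sampling period accommodates only finitely many iterations, so one needs to know how many suffice for closed-loop stability.

Early answers appear in~\cite{McGovern,Graichen,Rubagotti}. The authors of~\cite{Jiang} bound the iteration count of a parallel solver by rescaling its initialization and using a two-term continuity estimate for the value function $V$. Fedorov\'a et al.~\cite[Theorem~1]{Fedorova} use these two devices to state a criterion for any linearly convergent solver. That theorem is the subject of this note. Its proof in~\cite{Fedorova}, the only one we know, treats large and small states separately, derives a threshold for each, and compares them. The small states require an extra assumption on inactive constraints and a local estimate that is incorrect as stated (Remark~\ref{rem:domain}).

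A second line of work uses $\sqrt V$ as the Lyapunov function~\cite{Zanelli,Liao,Leung,Karapetyan}, and we take this idea from there (see Table~\ref{tab:summary}). The closest paper is~\cite{Liao}, which computes a global Lipschitz constant of $\sqrt V$ and applies a small-gain theorem. A related Lipschitz bound for $V$ that scales with the state is given in~\cite{Li}. These estimates come with their own constants. The criterion of~\cite{Fedorova} is claimed for \emph{every} valid continuity constant of $V$, so it does not follow from them directly (Remark~\ref{rem:constant}).

This note supplies the missing step: $\sqrt V$ is convex, so its slope along a line is largest where the line leaves a sublevel set, and there the continuity estimate for $V$ bounds it. The contribution has two parts:
(i) a short, self-contained proof of the criterion, in which one inequality covers large and small states and also keeps the next state in the set where the continuity estimate is assumed;
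(ii) the removal of the inactive-constraint assumption and of the quadratic term in the threshold.

\begin{table}[htbp]
\centering
\scriptsize
\renewcommand{\arraystretch}{1.2}
\caption{Closest stability arguments for a fixed iteration count.}
\label{tab:summary}
\begin{tabular}{|c c c c|}
\hline
Reference & Solver & Function & Main tools\\
\hline\hline
\cite{Jiang} & parallel scheme & $V$ & continuity estimate\\
\cite{Liao} & gradient methods & $\sqrt V$ & Lipschitz bound, small gain\\
\cite{Fedorova} & any linear rate & $V$ & continuity and local estimates\\
here & any linear rate & $\sqrt V$ & continuity estimate, convexity\\
\hline
\end{tabular}
\end{table}

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|x\|_Q=\sqrt{x^\top Qx}$. The left derivative of a convex function $g$ of one variable is $g'_-$.

\section{Preliminaries}

The plant is the discrete-time system
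\begin{equation}
\label{eq:plant}
x(j+1)=Ax(j)+Bu(j),
\end{equation}
with states in $\mathbb R^{n_\mathrm{x}}$ and inputs in $\mathbb R^{n_\mathrm{u}}$. For a measured state $x_0$ and an input sequence $u=(u_0,\dots,u_{N-1})$, put $x_{k+1}=Ax_k+Bu_k$ and
\[
J(u;x_0)=\|x_N\|_P^2+\sum_{k=0}^{N-1}\left(\|x_k\|_Q^2+\|u_k\|_R^2\right).
\]
The MPC problem is
\begin{equation}
\label{eq:mpc}
V(x_0)=\min_{u\in\mathbb U}J(u;x_0),\quad \mathbb U=\mathbb U_0\times\dots\times\mathbb U_{N-1}.
\end{equation}

\begin{assumption}
\label{as:data}
The weights $Q$, $P$, $R$ are symmetric positive definite. Each $\mathbb U_k$ is closed and convex and contains the origin.
\end{assumption}

Problem~\eqref{eq:mpc} then has a unique minimizer $u^\star=u^\star(x_0)$ for every $x_0$. Let $\Gamma=[I\;0\;\cdots\;0]$ select the first input. From now on, $x_1=Ax_0+B\Gamma u^\star$ denotes the successor state under exact MPC.

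\begin{assumption}
\label{as:descent}
For all $x_0$ in a neighborhood $\mathbb X$ of the origin,
\begin{equation}
\label{eq:descent}
V(x_1)\le V(x_0)-\|x_0\|_Q^2 .
\end{equation}
\end{assumption}

This hypothesis concerns exact MPC only. It is inequality~(5) of~\cite{Fedorova}, which the region-of-attraction assumption of that paper is imposed to provide. We recall the standard reason why it holds~\cite{Rawlings}. Let the sets $\mathbb U_k$ coincide and have the origin in their interior, and let $P$ solve the Riccati equation with feedback gain $K$. If the optimal terminal state satisfies $Kx_N^\star\in\mathbb U_0$, then $(u_1^\star,\dots,u_{N-1}^\star,Kx_N^\star)$ is feasible, and its cost from $x_1$ is $V(x_0)-\|x_0\|_Q^2-\|u_0^\star\|_R^2$. Since $\|x_N^\star\|_P^2\le J(0;x_0)$, this covers a neighborhood of the origin. Explicit regions are given in~\cite{Limon}.

\section{Generalized Stopping Criterion}

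The real-time controller starts its solver at some $u^0$, performs $\overline m$ iterations, and applies $\Gamma u^{\overline m}$. The next state is
\[
x_0^+=x_1+e,\qquad e=B\Gamma(u^{\overline m}-u^\star).
\]

\begin{assumption}
\label{as:solver}
There are $\kappa\in(0,1)$ and $\gamma>0$ such that, for all $x_0\in\mathbb X$ and all $m$,
\begin{gather*}
\|u^m-u^\star\|\le\kappa^m\|u^0-u^\star\|,\\
\|u^\star\|\le\gamma\|x_0\|_Q,\qquad \|u^0\|\le\gamma\|x_0\|_Q .
\end{gather*}
\end{assumption}

These are the solver hypotheses of~\cite{Fedorova}. The last one is met by shrinking $u^0$ when needed~\cite{Jiang}. The remaining constants of the criterion come from the continuity estimate~\cite[(8)]{Fedorova}. Let $\mathbb Q=\{x \mid \|x\|_Q\le1\}$.

\begin{assumption}
\label{as:cont}
There are $\eta_1,\eta_2\ge0$ and $c>0$ such that $\mathbb L=\{x\mid V(x)\le c^2\}$ contains $\mathbb Q$ and, for all $x,y\in\mathbb L$,
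\begin{equation}
\label{eq:cont}
|V(x)-V(y)|\le\eta_1\|x-y\|+\frac{\eta_2}{2}\|x-y\|^2 .
\end{equation}
\end{assumption}

In~\cite{Fedorova}, \eqref{eq:cont} is imposed with no restriction on $x$ and $y$, so Assumption~\ref{as:cont} asks for less. Suitable $\eta_1,\eta_2$ exist for every $c$ (Remark~\ref{rem:constant}). As in~\cite{Fedorova}, put $\bar\eta_1=\eta_1\|B\Gamma\|$ and $\bar\eta_2=\frac{\eta_2}{2}\|B\Gamma\|^2$. Assumption~\ref{as:solver} gives, for $x_0\in\mathbb X$,
\begin{equation}
\label{eq:error}
\eta_1\|e\|\le\beta\|x_0\|_Q,\qquad \beta:=2\bar\eta_1\gamma\kappa^{\overline m}.
\end{equation}

\begin{proposition}
\label{prop:psi}
Under Assumptions~\ref{as:data} and~\ref{as:cont}, $\psi=\sqrt V$ is convex on $\mathbb R^{n_\mathrm{x}}$, hence continuous, and
\begin{equation}
\label{eq:bounds}
\|x\|_Q\le\psi(x)\le c\|x\|_Q,
\end{equation}
where the lower bound holds for all $x$ and the upper bound for $x\in\mathbb L$. In particular, $c\ge1$.
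\end{proposition}

\begin{proof}
The cost $J$ is a positive definite quadratic form in $(u,x_0)$, so $\sqrt J$ is a norm. Minimizing it over $u$ in the convex set $\mathbb U$ leaves a convex function $\psi$, with $\psi(0)=0$. The first stage cost gives the lower bound. Since $\mathbb Q\subseteq\mathbb L$, every $x\in\mathbb L$ equals $sz$ with $s=\min\{1,\|x\|_Q\}$ and $z\in\mathbb L$. Hence $\psi(x)\le s\psi(z)\le c\|x\|_Q$.
\end{proof}

\begin{theorem}[Generalized stopping criterion]
\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:cont} hold, and let $\overline m\in\mathbb N$ satisfy
\begin{equation}
\label{eq:criterion}
\overline m>\log\left(2\bar\eta_1\gamma+2\bar\eta_2\gamma^2\right)/\log(1/\kappa),
\end{equation}
or only the weaker condition $\beta<1$. Then, for all $x_0\in\mathbb X\cap\mathbb L$,
\begin{equation}
\label{eq:contraction}
\psi(x_0^+)\le\rho\,\psi(x_0),\qquad \rho:=1-\frac{1-\beta}{2c^2}<1 .
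\end{equation}
Consequently, the input $\Gamma u^{\overline m}$ makes the origin of~\eqref{eq:plant} asymptotically stable. Every sublevel set of $V$ in $\mathbb X\cap\mathbb L$ is invariant, and every trajectory that starts in $\mathbb L$ and stays in $\mathbb X$ satisfies $\|x(j)\|_Q\le c\rho^j\|x(0)\|_Q$.
\end{theorem}

\begin{proof}
If $x_0=0$, then $u^{\overline m}=u^\star=0$ and $x_0^+=0$. Let $x_0\ne0$ and $\Delta=\|x_0\|_Q/(2c)$. By~\eqref{eq:descent} and~\eqref{eq:bounds}, the exact step gains at least $\Delta$:
\begin{equation}
\label{eq:gain}
\psi(x_0)-\psi(x_1)=\frac{V(x_0)-V(x_1)}{\psi(x_0)+\psi(x_1)}\ge\frac{\|x_0\|_Q^2}{2\psi(x_0)}\ge\Delta .
\end{equation}
We claim that the solver error loses at most $\beta\Delta$:
\begin{equation}
\label{eq:loss}
\psi(x_0^+)-\psi(x_1)\le\beta\Delta .
\end{equation}
We may assume $e\ne0$. The convex function $g(t)=\psi(x_1+te)$ has $g(0)\le c-\Delta$ and tends to infinity, so it first reaches $c$ at some $T>0$. The points $x_1+te$ with $0\le t\le T$ lie in $\mathbb L$. Thus~\eqref{eq:cont} and~\eqref{eq:error} give
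\[
g'_-(T)=\lim_{t\uparrow T}\frac{g(T)^2-g(t)^2}{(T-t)(c+g(t))}\le\frac{\eta_1\|e\|}{2c}\le\beta\Delta ,
\]
because the term with $\eta_2$ vanishes in the limit. The slopes of a convex function are nondecreasing, so
\[
g(t)-g(0)\le t\beta\Delta\qquad\text{for } 0\le t\le T .
\]
Taking $t=T$ gives $\Delta\le T\beta\Delta$, hence $T>1$. We may therefore take $t=1$, which is~\eqref{eq:loss}.

Now~\eqref{eq:gain} and~\eqref{eq:loss} yield $\psi(x_0^+)\le\psi(x_0)-(1-\beta)\Delta$, and $\Delta\ge\psi(x_0)/(2c^2)$ by~\eqref{eq:bounds}. This proves~\eqref{eq:contraction}. Iterating it and using~\eqref{eq:bounds} gives the invariance and the decay bound. Stability follows, since small sublevel sets are neighborhoods of the origin contained in $\mathbb X\cap\mathbb L$.
\end{proof}

The Lyapunov inequality sought in the proof in~\cite{Fedorova} also follows. Multiplying~\eqref{eq:loss} by $\psi(x_0^+)+\psi(x_1)\le2c\|x_0\|_Q$ and adding~\eqref{eq:descent} gives
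\begin{equation}
\label{eq:Vdecrease}
V(x_0^+)\le V(x_0)-(1-\beta)\|x_0\|_Q^2 .
\end{equation}
The three remarks below compare Theorem~\ref{thm:main} with earlier statements. Its proof does not depend on them.

\begin{remark}[Relation to the original statement]
\label{rem:domain}
If~\eqref{eq:cont} is imposed on all of $\mathbb R^{n_\mathrm{x}}$, then Assumption~\ref{as:cont} holds for every large $c$ with the same $\eta_1,\eta_2$, and~\eqref{eq:Vdecrease} holds on all of $\mathbb X$. So Theorem~\ref{thm:main} contains \cite[Theorem~1]{Fedorova}. It does not use Assumption~4 of that paper, which requires the constraints to be inactive on $\mathbb Q$.

A restricted domain is nevertheless needed for the statement to have content. Suppose~\eqref{eq:cont} holds on a convex set. Cutting a segment into $n$ equal pieces replaces $\eta_2$ by $\eta_2/n$, so $V$ is $\eta_1$-Lipschitz on that set. On $\mathbb R^{n_\mathrm{x}}$, this contradicts $V(x)\ge\|x\|_Q^2$. For the same reason, the local estimate~\cite[(9)]{Fedorova}, which is~\eqref{eq:cont} with $\eta_1=0$ on a ball around the origin, would force $V$ to be constant there. The small-state case of the original proof rests on that estimate, so the argument above also closes a gap.
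\end{remark}

\begin{remark}[The constant $\eta_1$]
\label{rem:constant}
Write $J(0;x)=\|x\|_W^2$. The triangle inequality for $\sqrt J$ gives
\[
\psi(x)\le\sqrt{J(u^\star(y);x)}\le\psi(y)+\|x-y\|_W,
\]
which is the Lipschitz bound of~\cite{Liao}. Hence $\eta_1=2c\|W\|^{1/2}$ is always valid on $\mathbb L$, and for this value~\eqref{eq:loss} is immediate. The best $\eta_1$ can be much smaller. If $A$ has an eigenvalue outside the unit circle, then $\|W\|$ grows exponentially with $N$. With the Riccati terminal weight, however, $V(x)=\|x\|_P^2$ for every $N$ wherever the constraints are inactive.
\end{remark}

\begin{remark}[Domains other than sublevel sets]
One could instead impose~\eqref{eq:cont} only on a convex set containing the possible successors $Az+B\Gamma u$, where $z\in\mathbb X$ and $\|u-u^\star(z)\|\le2\gamma\kappa^{\overline m}\|z\|_Q$. The criterion remains valid under this reading if we keep Assumptions~\ref{as:data}--\ref{as:solver} and assume, as in~\cite{Fedorova}, that the constraints are inactive on $\mathbb Q\subseteq\mathbb X$. For $x_0\in\mathbb X\setminus\{0\}$, let $s=\min\{1,\|x_0\|_Q\}$ and $z=x_0/s\in\mathbb X$. As $u^\star$ is linear on $\mathbb Q$, we have $u^\star(x_0)=su^\star(z)$ and $V(x_0)=s^2V(z)$. So $x_1/s$ is the exact successor of $z$, and $x_0^+/s$ is a possible one. Use $s\mathbb U\subseteq\mathbb U$, the Lipschitz property from Remark~\ref{rem:domain}, and then~\eqref{eq:descent} at $z$ together with~\eqref{eq:error}:
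\begin{align*}
V(x_0^+)&\le s^2V(x_0^+/s)\le s^2V(x_1/s)+s\eta_1\|e\|\\
&\le V(x_0)-(1-\beta)\|x_0\|_Q^2 .
\end{align*}
For $\beta<1$, $V$ is again a Lyapunov function.
\end{remark}

\section{Numerical Case Study}

A scalar example, which can be checked by hand, shows that the assumptions are consistent and that the condition $\mathbb Q\subseteq\mathbb L$ cannot be deleted from Theorem~\ref{thm:main}. Let
\[
A=B=Q=1,\quad R=P=2,\quad N=1,\quad \mathbb U=[-\tfrac13,\tfrac13].
\]
Here $P$ solves the Riccati equation, $u^\star=\mathrm{Proj}_{\mathbb U}(-x_0/2)$, and
\[
V(x)=\begin{cases}2x^2,&|x|\le\frac23,\\ 3x^2-\frac43|x|+\frac49,&|x|\ge\frac23.\end{cases}
\]
The constraint is active on part of $\mathbb Q=[-1,1]$, so the example lies outside the hypotheses of~\cite{Fedorova}.

Take $c=2$ and $\mathbb X=\mathbb L=[-\frac43,\frac43]$. For $|x_0|$ in $[0,\frac23]$, $[\frac23,1]$, and $[1,\frac43]$, the decrease $V(x_0)-V(x_1)$ equals $\frac32x_0^2$, $x_0^2+\frac29$, and $2|x_0|-\frac79$, respectively. Each is at least $x_0^2$, so~\eqref{eq:descent} holds. We may take $\gamma=\frac12$ and $\eta_1=V'(\frac43)=\frac{20}3$. The projected gradient method with step size $\frac1{16}$ is
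\[
u^{m+1}=\mathrm{Proj}_{\mathbb U}\left(\tfrac12u^m-\tfrac14x_0\right),
\]
with $\kappa=\frac12$. Three iterations give $\beta=\frac56$, and Theorem~\ref{thm:main} certifies the rate $\rho=\frac{47}{48}$ on all of $\mathbb L$.

Now evaluate the constants on the sublevel set $[-\frac14,\frac14]$, which does not contain $\mathbb Q$. There~\eqref{eq:cont} holds with $\eta_1=\eta_2=1$, and~\eqref{eq:criterion} becomes $\overline m>\log_2\frac54$, which accepts $\overline m=1$. The permitted initialization $u^0=x_0/2$ then gives $u^1=0$ and $x_0^+=x_0$, so the origin is not attractive.

\section{Conclusions}

The stopping criterion of~\cite{Fedorova} follows from the convexity of $\sqrt V$: an exact step lowers $\sqrt V$ by at least $\Delta$, and stopping early gives back at most $\beta\Delta$. Under Assumptions~\ref{as:data}--\ref{as:cont}, the condition $2\bar\eta_1\gamma\kappa^{\overline m}<1$ therefore suffices for exponential stability, whichever constraints are active. The guarantee is regional, since no finite $\eta_1$ is valid on the whole state space. As in~\cite{Fedorova}, state constraints are not covered.

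\begin{thebibliography}{99}

\bibitem{Rawlings}
J.~B. Rawlings, D.~Q. Mayne, and M.~Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd~ed. Nob Hill, 2017.

\bibitem{McGovern}
L.~K. McGovern and E.~Feron, ``Closed-loop stability of systems driven by real-time, dynamic optimization algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1999, pp. 3690--3696.

\bibitem{Graichen}
K.~Graichen and A.~Kugi, ``Stability and incremental improvement of suboptimal MPC without terminal constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~11, pp. 2576--2580, 2010.

\bibitem{Rubagotti}
M.~Rubagotti, P.~Patrinos, and A.~Bemporad, ``Stabilizing linear model predictive control under inexact numerical optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~6, pp. 1660--1666, 2014.

\bibitem{Jiang}
Y.~Jiang, J.~Oravec, B.~Houska, and M.~Kvasnica, ``Parallel MPC for linear systems with input constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~7, pp. 3401--3408, 2021. See also arXiv:1903.06790.

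\bibitem{Fedorova}
K.~Fedorov\'a, Y.~Jiang, J.~Oravec, C.~N. Jones, and M.~Kvasnica, ``A generalized stopping criterion for real-time MPC with guaranteed stability,'' arXiv:2309.04444, 2023.

\bibitem{Zanelli}
A.~Zanelli, Q.~Tran-Dinh, and M.~Diehl, ``A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control,'' \emph{Automatica}, vol.~134, 2021. arXiv:2004.08578.

\bibitem{Liao}
D.~Liao-McPherson, T.~Skibik, J.~Leung, I.~Kolmanovsky, and M.~M. Nicotra, ``An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~5, pp. 2618--2625, 2022. arXiv:2009.12294.

\bibitem{Leung}
J.~Leung, D.~Liao-McPherson, and I.~Kolmanovsky, ``A computable plant-optimizer region of attraction estimate for time-distributed linear model predictive control,'' in \emph{Proc. American Control Conf.}, 2021.

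\bibitem{Karapetyan}
A.~Karapetyan, E.~C. Balta, A.~Iannelli, and J.~Lygeros, ``On the finite-time behavior of suboptimal linear model predictive control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023. arXiv:2305.10085.

\bibitem{Li}
X.~Li and K.~You, ``ReLU networks for model predictive control: Network complexity and performance guarantees,'' arXiv:2601.16764, 2026.

\bibitem{Limon}
D.~Limon, T.~Alamo, F.~Salas, and E.~F. Camacho, ``On the stability of constrained MPC without terminal constraint,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~5, pp. 832--836, 2006.

\end{thebibliography}

\end{document}
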